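# The Complexity of Projection onto J-Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The nearest orthogonal matrix comes from one singular value decomposition (SVD). For J-orthogonal matrices of signature $(p,q)$, optimization methods have had to work without a projection. This paper determines when one can be computed. We introduce **JPROJ**, which uses one SVD to reduce an $n\times n$ instance to a core of order $O(q\ell^2)$, where $\ell$ is the number of bits of precision. It then solves the core globally in time $(q\ell)^{O(q^2)}$. Projection therefore takes polynomial time for every fixed $q$, with no assumption on the input. For the Lorentz group ($q=1$), we prove that the problem has no duality gap and reduces to minimizing an explicit convex function of one variable. For unrestricted signatures it is NP-hard. At accuracy $1/n$, polynomial time is achievable for $q=O(\sqrt{\log n/\log\log n})$ and, under the Exponential Time Hypothesis, impossible for $q=\omega(\sqrt{\log n})$.

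## 1 Introduction

Let $J=\operatorname{Diag}(I_p,-I_q)$ and $n=p+q$, and let $\mathcal J=\{X\in\mathbb R^{n\times n}: X^\top JX=J\}$ be the group of J-orthogonal matrices. Since $J$ and $-J$ define the same group, we take $p\ge q\ge1$. We study the problem
$$d(A)\triangleq\min_{X\in\mathcal J}\|X-A\|_F. \tag{1}$$
For $0<\epsilon<1$, an *$\epsilon$-projection* of $A$ is a matrix $X\in\mathcal J$ with $\|X-A\|_F\le d(A)+\epsilon$. Inputs are rational and time is counted in bit operations. We write $L$ for the length of $(A,\epsilon)$ and set $\ell\triangleq\lceil\log_2((n+\|A\|_F)/\epsilon)\rceil$.

Problem (1) is the basic step of projected methods for hyperbolic models ($q=1$) and ultrahyperbolic models ($q\ge2$). He, Yuan, Wang and Xu [1] identify its difficulty as the obstacle to using standard algorithms on $\mathcal J$. Their method JOBCD updates two rows at a time, and with a scalar majorant its subproblem is (1) with $n=2$.

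The indefinite polar factor [2] does not solve (1). For $A=aI_2$ with $p=q=1$ and $a>2$, that factor is $I_2$, while a hyperbolic rotation has squared distance smaller by $(a-2)^2$.

### 1.1 Related Work

▶ **Nearest Points in Matrix Groups.** Fan and Hoffman [3] solved the case $q=0$. Baaijens and Draisma [4] study nearest points in real algebraic groups and observe that groups which do not preserve the Euclidean inner product are much harder to treat. Coordinate and Riemannian methods on $\mathcal J$ [1, 5] guarantee stationarity only. We know of no earlier polynomial-time algorithm for (1), even for $q=1$, and of no earlier hardness result.

▶ **Few Quadratic Constraints and Rational Approximation.** A fixed number of quadratic equations can be solved in polynomial time [6, 7], also in the presence of a few parameters [8]. Problem (1) has $n(n+1)/2$ equations for every $q$, so these results do not apply directly. We use their technique after a structural reduction. That reduction draws on Newman's approximation of the sign function [9], the rational approximation of polar factors [10], and the low numerical rank of solutions of Sylvester equations [11].

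▶ **Hidden Convexity.** Two-dimensional linear images of $SO(n)$ are convex for $n\ge3$ [12]. Our Lorentz theorem is a noncompact relative of this result. Its proof borrows the second-intersection argument for trust regions [13], and its formula uses the Lorentz singular values studied for $n=4$ in [14].

▶ **Hardness.** Quadratic optimization on Stiefel manifolds is NP-hard [15]. So is the unbalanced Procrustes problem, by a proof of Shu [16] that exploits a Cauchy matrix in the Hessian of the nuclear norm. Our lower bound uses a similar kernel, together with Strassen's degeneration of matrix multiplication into independent scalar products [17].

### 1.2 Contributions

(***i***) Algorithmically: **JPROJ** computes an exactly feasible $\epsilon$-projection in time $\operatorname{poly}(L)+(q\ell)^{O(q^2)}$ (Section 2 and Theorem 4.1). (***ii***) Structurally: every nearest point generates a semidefinite matrix pencil, which confines the difficulty to a small explicit subspace. For $q=1$ we obtain an exact dual formula (Section 3). (***iii***) In complexity: Problem (1) is NP-hard, and the order $q^2$ in the exponent cannot be lowered under the Exponential Time Hypothesis (Theorem 4.2).

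## 2 The Proposed JPROJ Algorithm

**Notations.** We write $M^\star=JM^\top J$ and $[x,y]=x^\top Jy$, so that $X\in\mathcal J$ means $X^\star=X^{-1}$. The blocks $M_{11},M_{12},M_{21},M_{22}$ conform to $J$. The matrix $E$ consists of the last $q$ columns of $I_n$, and we identify $\mathbb R^p$ with $\ker E^\top$. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. The singular values of $A_{11}$ are $\sigma_1\ge\dots\ge\sigma_p$. We set $h\triangleq3q+2$ and
$$G(\Theta)\triangleq JAJ-E\Theta E^\top,\qquad\Theta\in\mathbb R^{q\times q}.$$

On $\mathcal J$, the squared distance is nonlinear in only $q^2$ entries.

**Lemma 2.1.** (Proof in Section B.1) Let $X,V\in\mathcal J$ and $S\triangleq G(4X_{22})^\star X$. Then $\|X\|_F^2=4\|X_{22}\|_F^2+p-3q$, and
$$\|XV-A\|_F^2-\|X-A\|_F^2=4\|(XV-X)_{22}\|_F^2-2\operatorname{tr}(S(V-I)). \tag{2}$$

▶ **The Compression Subspace.** Call $A$ *$\eta$-separated* if $A_{11}=\operatorname{Diag}(\sigma)$, $\sigma_p\ge\eta$, and $\sigma_i-\sigma_{i+1}\ge\eta$ for all $i<p$. Assume this and $p\ge2h$, and fix an integer $k\ge1$.

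Call an index $i$ *inner* if $h<i\le p-h$. For such $i$, let $g_i\ge\eta$ be the distance from $\sigma_i$ to the nearer endpoint of $[\sigma_{p+1-h},\sigma_h]$, breaking ties downward. Put two inner indices in the same class if they have the same nearer endpoint and the same value of $\lfloor\log_2(g_i/\eta)\rfloor$.

Let $\Pi_{\mathcal C}$ be the coordinate projector of a class $\mathcal C$, and let $B\triangleq[A_{12},A_{21}^\top]\in\mathbb R^{p\times2q}$. We define $\mathcal K\subseteq\mathbb R^p$ as the span of the $2h$ coordinate vectors that are not inner and the columns of all matrices
$$\Pi_{\mathcal C}A_{11}^{\,j}B,\qquad 0\le j<k. \tag{3}$$

▶ **The Core Problem.** Define polynomials $a,b$ by $\prod_{j=-k}^k(x+2^j)^k=b(x^2)+x\,a(x^2)$. With $G=G(\Theta)$, the matrix
$$\mathcal P(\Theta)\triangleq G\,a(G^\star G)\,b(G^\star G)^{-1}$$
plays the role of an indefinite polar factor. Given bounds $R$ and $c$, we search for $\Theta\in\mathbb R^{q\times q}$ and $U,V\in\mathbb R^{n\times4q}$ such that $Y=\mathcal P(\Theta)+UV^\top$ is defined and
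$$\|Y^\star Y-I\|_F<\epsilon/R,\qquad\|Y-A\|_F<c. \tag{4}$$
If $p<2h$, we instead take the $O(q^2)$ entries of $Y$ as the unknowns.

**Algorithm 1: JPROJ.**

**Init.** Choose an integer $R$ between $20(n+\|A\|_F)$ and $40(n+\|A\|_F)$. Let $\eta$ be the largest power of two not exceeding $\epsilon/R^2$. Let $k$ be a sufficiently large constant multiple of $\ell$.

- **(S1)** Diagonalize $A_{11}$ by an SVD and transform $A$ accordingly. Round the entries to multiples of $\eta$ and add $(p+1-i)\eta$ to $\sigma_i$, so that $A$ becomes $\eta$-separated.
- **(S2)** Form $\mathcal K$ by (3), or set $\mathcal K=\mathbb R^p$ if $p<2h$. Let $A'$ be the compression of $A$ to $\mathcal K\oplus\mathbb R^q$, written in an orthonormal basis of $\mathcal K$ and rounded with Frobenius error at most $\eta/4$.
- **(S3)** Solve (4) for $A'$ by Lemma A.3, bisecting on $c\in[0,R]$ to accuracy $\epsilon$. Round the solution $Y$ to $O(\ell)$ bits and set $X'=Y(Y^\star Y)^{-1/2}$.
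- **(S4)** Extend $X'$ by the identity on $\mathbb R^p\ominus\mathcal K$ and undo the changes of basis. Round to a rational element of $\mathcal J$ by Lemma A.2.

## 3 Optimality Analysis

In Theorems 3.1–3.3, $X$ is any global minimizer of (1), $G=G(4X_{22})$, $S=G^\star X$, and $R\ge10(n+\|A\|_F)$. Part (***b***) of the first theorem drives the algorithm.

**Theorem 3.1.** (Proof in Section B.2, Semidefinite Pencil) (***a***) We have $S=S^\star$, $G=XS$, $S_{11}\succeq0$, $\|X\|_F\le R$ and $\|S\|\le R^2$. (***b***) If $p\ge2h$, then
$$J(S+xI)\succeq0\quad\text{for all }x\in[\sigma_{p+1-h},\sigma_h].$$

As a consequence, $X$ nearly agrees with the ordinary polar factor of $A_{11}$ outside $\mathcal K$.

**Theorem 3.2.** (Proof in Section B.3, Compression) Let $p\ge2h$ and let $A$ be $\eta$-separated. Then $\dim\mathcal K\le2h+4qk(1+\log_2(R/\eta))$. Every unit vector $v\in\mathbb R^p\ominus\mathcal K$ satisfies
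$$\|X^\top v-v\|\le\delta,\qquad\|Xv-v\|\le R\delta,\qquad\delta\triangleq2^{3-k}R^4/\eta^2.$$

**Theorem 3.3.** (Proof in Section B.4, Polar Factor plus Low Rank) Let $p\ge2h$, $\sigma_{p+1-h}<\sigma_h$, and $[\sigma_p/R,R^2]\subseteq[2^{-k},2^k]$. Then $\mathcal P(4X_{22})$ is defined, and there are $U,V\in\mathbb R^{n\times4q}$ with
$$\|X-\mathcal P(4X_{22})-UV^\top\|\le3^{1-k}R.$$

For $q=1$ we can say more. Let $\mathcal J_0=\{X\in\mathcal J:\det X=1,\ X_{nn}\ge1\}$. The group $\mathcal J$ is the union of the four cosets $\mathcal J_0\operatorname{Diag}(\pm1,1,\dots,1,\pm1)$, so it suffices to project four matrices onto $\mathcal J_0$. A *plane move* is a rotation or boost of any two-dimensional subspace on which $[\cdot,\cdot]$ is nondegenerate, extended by the identity on its J-orthogonal complement.

**Theorem 3.4.** (Proof in Section B.5, Lorentz Group) Let $q=1$, $p\ge2$ and $X\in\mathcal J_0$. The following are equivalent.

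- (***i***) $X$ is a nearest point of $\mathcal J_0$ to $A$.
- (***ii***) No plane move $V$ satisfies $\|XV-A\|_F<\|X-A\|_F$.
- (***iii***) $X$ maximizes the linear function $Y\mapsto\langle A,Y\rangle-4X_{nn}Y_{nn}$ on $\mathcal J_0$.

Moreover, with $\theta_0\triangleq\max_{\|u\|=\|v\|=1}(u;1)^\top A\,(v;1)$,
$$\min_{X\in\mathcal J_0}\|X-A\|_F^2=\|A\|_F^2+p-3-\inf_{\theta>\theta_0}\{\theta^2/4+2\psi(\theta)\}. \tag{5}$$
Here $\psi$ is the convex function
$$\psi(\theta)=-\mu_1+\mu_2+\dots+\mu_{n-1}-\operatorname{sign}(\det G(\theta))\,\mu_n,$$
where $\mu_1\ge\dots\ge\mu_n\ge0$ are the square roots of the eigenvalues of $G(\theta)^\star G(\theta)$.

**Remarks.** Condition (***ii***) is a coordinate-free analogue of block stationarity [1]. For Lorentz projection it certifies global optimality within a component. Computing $\psi$ requires only a determinant and an eigenvalue decomposition.

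## 4 Complexity Analysis

### 4.1 Global Solution

**Theorem 4.1.** (Proof in Section C.1) For every rational input, **JPROJ**, run with a suitable constant fraction of $\epsilon$, deterministically returns a rational $\epsilon$-projection in time
$$\operatorname{poly}(L)+(q\ell)^{O(q^2)}.$$
The output satisfies $X^\top JX=J$ exactly. The degree of the polynomial and the implied constant are absolute.

### 4.2 Lower Bounds

By the sparsification lemma [18], the Exponential Time Hypothesis (ETH) gives a $\delta_0>0$ such that 3-SAT with $\nu$ clauses cannot be decided in time $O(2^{\delta_0\nu})$.

**Theorem 4.2.** (Proof in Section C.2) Consider computing a $(1/n)$-projection of a matrix with $\|A\|_F\le1$.

- (***a***) The problem is NP-hard, even for $p=q$.
- (***b***) Under ETH, it cannot be solved in time $2^{o(q^2)}\operatorname{poly}(L)$.
- (***c***) Under ETH, it cannot be solved in polynomial time on all signatures with $q\le g(n)$, for any function $g=\omega(\sqrt{\log n})$.

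**Remarks.** For these inputs $\ell=O(\log n)$, so Theorem 4.1 gives polynomial time whenever $q=O(\sqrt{\log n/\log\log n})$. The two theorems thus locate the tractability threshold within a factor $\sqrt{\log\log n}$.

## 5 Applications

▶ **Blocks of Any Size.** With a scalar majorant, the JOBCD subproblem [1] on a set of rows $\mathtt B$ minimizes $\frac\varsigma2\|V-I\|_F^2+\langle V,P\rangle$ over $J_{\mathtt{BB}}$-orthogonal $V$. This is the projection of $I-P/\varsigma$. It is therefore solvable in polynomial time for blocks of any size that contain boundedly many negative coordinates.

▶ **Projected Gradient Descent.** Let $f$ have an $L_f$-Lipschitz gradient, and let $\Delta_0=f(X^0)-\inf_{\mathcal J}f$ be finite. Define
$$m_X(Y)=\langle\nabla f(X),Y-X\rangle+\tfrac{L_f}2\|Y-X\|_F^2,\qquad\mathcal E(X)=-\min_{Y\in\mathcal J}m_X(Y).$$
Minimizing $m_X$ is an instance of (1). If $X^{t+1}$ minimizes $m_{X^t}$ within $\epsilon/2$, then $f(X^{t+1})\le f(X^t)-\mathcal E(X^t)+\epsilon/2$. Hence $\mathcal E(X^t)\le\epsilon$ for some $t\le2\Delta_0/\epsilon$. This standard argument needs no bound on the iterates, and Theorem 4.1 makes its steps computable. For $H=L_fI$, the two-row surrogates of [1] dominate $f(X)+m_X$, so every zero of $\mathcal E$ is block stationary.

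## 6 Conclusions

The cost of projection under J-orthogonality constraints is governed by the smaller part $q$ of the signature. The problem has a one-dimensional convex dual for $q=1$ and is polynomial for fixed $q$. At inverse-polynomial accuracy it becomes intractable, under ETH, near $q=\sqrt{\log n}$. The general core solver is a theoretical algorithm, and we report no experiments. Whether the factor $\log(q\ell)$ in the exponent of its running time is necessary is not settled here.

# Appendix

Appendix A collects the tools, Appendix B proves the structural results, and Appendix C proves the complexity bounds.

## A Technical Preliminaries and Relevant Lemmas

We use the following result [19, Chapter 13].

**Sampling Theorem.** Consider a bounded number of strict polynomial inequalities in $m$ real variables, with integer coefficients and with degrees and bit sizes at most $D\ge2$. In time $D^{O(m)}$ one can decide feasibility and compute a solution if one exists. Its coordinates are given as rational functions of one real algebraic number, with all degrees and bit sizes $D^{O(m)}$.

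We also use the standard fact that an SVD with backward error $2^{-D}$ is computable in time polynomial in $D$ and the input length.

**Lemma A.1.** Let $S=S^\star$, $m\in\mathbb R$, and $M=J(S+mI)$.

(***a***) If $M\succ0$, then $S$ has real eigenvalues $s_1,\dots,s_n$ with eigenvectors $f_i$ satisfying $[f_i,f_j]=J_{ij}$.

(***b***) Suppose $J(S+xI)\succeq0$ for $|x-m|\le\rho$, where $\rho>0$. Then $M\succ0$. On $|x-m|\le\rho/2$, the matrix $(S+xI)^{-1}$ is within $2^{1-k}\|M\|/\rho^2$ of a matrix polynomial in $x$ of degree less than $k$.

*Proof.* (***a***) Simultaneous congruence gives $F$ with $F^\top JF=J$ and $F^\top MF$ diagonal. Then $F^{-1}(S+mI)F=JF^\top MF$ is diagonal.

(***b***) We have $M\pm\rho J\succeq0$, so $M\succeq0$. If $w^\top Mw=0$, then both $(M\pm\rho J)w$ vanish, so $w=0$. Thus $M\succ0$, and $C=M^{-1/2}JM^{-1/2}$ has norm at most $1/\rho$. The identity $M^{-1}=JM^{1/2}C^2M^{1/2}J$ gives $\|M^{-1}\|\le\|M\|/\rho^2$. Now truncate
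$$(S+xI)^{-1}=\sum_{j\ge0}(m-x)^jM^{-1/2}C^jM^{-1/2}J.\qquad\square$$

**Lemma A.2.** Let $\|Y^\star Y-I\|_F\le\tau\le1/2$. The case $q=0$ is allowed.

(***a***) The matrix $Y(Y^\star Y)^{-1/2}$, defined by the binomial series, lies in $\mathcal J$ at Frobenius distance at most $\tau\|Y\|$ from $Y$.

(***b***) Let $Y$ be rational, $\beta=1+\|Y\|$, and $\beta^{2n}\tau\le1$. A rational element of $\mathcal J$ within Frobenius distance $\beta^{2n}\tau$ of $Y$ can be computed in polynomial time.

*Proof.* (***a***) The series is fixed by $\star$ and commutes with $Y^\star Y$. Its distance from $I$ is at most $(1-\tau)^{-1/2}-1\le\tau$.

(***b***) For diagonal $\Sigma$, the function $\det(I+\Sigma Y)$ is affine in each entry and equals $1$ at $\Sigma=0$. Changing the entries to $\pm1$ one at a time, we obtain $W=\Sigma Y$ with $\det(I+W)\ge1$. Hence $Z=(I+W)^{-1}$ has norm at most $\beta^{n-1}$.

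The Cayley transform $K=2Z-I$ satisfies $\frac12(K+K^\star)=Z^\star(I-Y^\star Y)Z$. So $K'=\frac12(K-K^\star)$ is within $\beta^{2n-2}\tau$ of $K$. Since $\|(I+K)^{-1}\|\le\beta/2$, we get $\|(I+K')^{-1}\|\le\beta$. The matrix $\Sigma(2(I+K')^{-1}-I)$ lies in $\mathcal J$ because $K'^\star=-K'$. The resolvent identity gives the stated distance. $\square$

The next lemma is a parametric form of the method of [7], in the spirit of [8].

**Lemma A.3.** Let $Q(\theta,z)=(z^\top H_i(\theta)z)_{i=1}^m$, where $\theta\in\mathbb R^m$, $z\in\mathbb R^N$, and the $H_i$ are symmetric polynomial matrices. Consider a bounded number of polynomial inequalities $P_j(\theta,Q(\theta,z))>0$. Suppose all coefficients are integers, and all degrees and bit sizes are at most $D\ge2$. Then the conclusion of the Sampling Theorem holds with $(ND)^{O(m)}$ in place of $D^{O(m)}$.

*Proof.* Suppose $(\theta,z_0)$ is a solution, and keep $\theta$ fixed. Let $\Delta=\operatorname{Diag}(1,\dots,N)$. Call $s\in\mathbb C$ bad if
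$$\lambda_0I+\sum_{i=1}^m\lambda_i(sH_i+\Delta^i)$$
has nullity greater than $m$ for some nonzero $\lambda\in\mathbb C^{m+1}$. The bad set is Zariski closed, by projective elimination. It omits $s=0$, since a nonzero polynomial of degree at most $m$ has at most $m$ roots. It is therefore finite.

For $t>0$, define $Q^t$ using $H_i+t\Delta^i$ in place of $H_i$. Let $z_t$ minimize
$$\tfrac12\|Q^t(z)-Q^t(z_0)\|^2+t\|z\|^2.$$
Comparison with $z_0$ gives $\|z_t\|\le\|z_0\|$ and $Q(\theta,z_t)\to Q(\theta,z_0)$ as $t\to0$. So for small $t$, the pair $(\theta,z_t)$ is a solution and $1/t$ is not bad.

Stationarity gives $Mz_t=0$, where $M=tI+\sum_i\lambda_i(H_i+t\Delta^i)$ for some $\lambda\in\mathbb R^m$. This symmetric matrix has nullity at most $m$. It thus has an invertible principal submatrix $M_{\mathcal I\mathcal I}$ with $|\mathcal I^c|\le m$, and $z_t$ satisfies
$$z_{\mathcal I}=-M_{\mathcal I\mathcal I}^{-1}M_{\mathcal I\mathcal I^c}z_{\mathcal I^c}.$$

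The algorithm tries all such sets $\mathcal I$, of which there are at most $(N+1)^m$. It substitutes this expression, clears denominators by even powers of $\det M_{\mathcal I\mathcal I}$, and adds the condition $(\det M_{\mathcal I\mathcal I})^2>0$. Each resulting system has at most $3m+1$ unknowns $(\theta,t,\lambda,z_{\mathcal I^c})$, degrees $\operatorname{poly}(N,D)$, and bit sizes $\operatorname{poly}(N,D,m)$. If $m\ge N$, the original system already has $O(m)$ unknowns, so we may assume $m<N$.

Every solution of a reduced system solves the original one. We showed above that some reduced system is feasible whenever the original is. The Sampling Theorem finishes the proof. $\square$

## B Proofs for Sections 2 and 3

### B.1 Proof of Lemma 2.1

Taking traces of the diagonal blocks of $X^\top JX=XJX^\top=J$ gives
$$\|X_{12}\|_F^2=\|X_{21}\|_F^2=\|X_{22}\|_F^2-q=\|X_{11}\|_F^2-p.$$
This proves the first claim. With $Y=XV$, the left side of (2) therefore equals
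$$4\|Y_{22}-X_{22}\|_F^2+8\langle X_{22},Y_{22}-X_{22}\rangle-2\langle A,Y-X\rangle.$$
Since $G(4X_{22})^\star=(A-4EX_{22}E^\top)^\top$, the last two terms sum to $-2\operatorname{tr}(S(V-I))$. $\square$

### B.2 Proof of Theorem 3.1

**Part (a).** Comparison with $I$ gives $\|X\|_F\le2\|A\|_F+\sqrt n\le R/5$. Hence $\|G\|_F\le R$ and $\|S\|\le R^2$.

Put $V=e^{tK}$ with $K^\star=-K$ in (2). The first-order term gives $\operatorname{tr}(SK)=0$ for all such $K$. Thus $S=S^\star=X^\star G$, and $G=XS$.

For a unit $v\in\mathbb R^p$, the reflection $V=I-2vv^\top$ leaves $X_{22}$ unchanged. So (2) gives $v^\top Sv\ge0$.

**Part (b).** Let $\mathcal V=\{v\in\mathbb R^p:Xv\in\mathbb R^p\}$. Take a unit $v\in\mathcal V$ and any $w\in\mathbb R^n$ with $[v,w]=0$, and set $K=(vw^\top-wv^\top)J$. Then
$$K^\star=-K,\qquad E^\top XKE=0,\qquad K^2=-[w,w]\,vv^\top J-ww^\top J.$$
For $V=e^{tK}$, the first term on the right of (2) is $O(t^4)$. The coefficient of $t^2$ must be nonnegative, so
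$$[Sw,w]+(v^\top Sv)[w,w]\ge0. \tag{6}$$

Let $P\succeq0$ be the compression of $S_{11}$ to $\mathcal V$. The subspace $\mathcal V'=\{v\in\mathbb R^p:Xv,Sv,Gv\in\mathbb R^p\}$ has codimension at most $3q$ in $\mathbb R^p$. For $v\in\mathcal V'$ we have $Sv\in\mathcal V$, so
$$\|Pv\|^2=[Sv,Sv]=[Gv,Gv]=\|A_{11}v\|^2.$$
The span of the top $h$ right singular vectors of $A_{11}$ meets $\mathcal V'$ in dimension at least two. Hence $P$ has two eigenvalues that are at least $\sigma_h$. Likewise, it has two that are at most $\sigma_{p+1-h}$.

Now fix any $w$. Each of the two corresponding eigenplanes of $P$ contains a unit vector $v$ with $[v,w]=0$. By (6), the affine function $x\mapsto[(S+xI)w,w]$ is nonnegative at some point $\ge\sigma_h$ and at some point $\le\sigma_{p+1-h}$. It is therefore nonnegative between them. $\square$

### B.3 Proof of Theorem 3.2

There are at most $2(1+\log_2(R/\eta))$ classes, and each contributes $2qk$ vectors. This gives the dimension bound.

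Let $N=X-I$. From $G^\star X=S$ and $XS=G$ we obtain the Sylvester equation $G^\star N+NS=G-G^\star$. For $i\le p$, its $i$-th row reads
$$e_i^\top N(S+\sigma_iI)=e_i^\top BT,\qquad T\triangleq-\begin{bmatrix}E^\top\\E^\top X\end{bmatrix},\qquad\|T\|\le2R. \tag{7}$$

In a class $\mathcal C$, choose the index $j$ with the largest $g_j$, and set $m=\sigma_j$ and $\rho=g_j\ge\eta$. Then $[m-\rho,m+\rho]\subseteq[\sigma_{p+1-h},\sigma_h]$, and $|\sigma_i-m|\le\rho/2$ for all $i\in\mathcal C$. By Theorem 3.1 and Lemma A.1(***b***), there is a matrix polynomial $F_{\mathcal C}$ of degree less than $k$ with
$$\|(S+\sigma_iI)^{-1}-F_{\mathcal C}(\sigma_i)\|\le2^{2-k}R^2/\eta^2\qquad(i\in\mathcal C).$$

A unit vector $v\in\mathbb R^p\ominus\mathcal K$ is supported on inner indices. By (3), it satisfies $\sum_{i\in\mathcal C}v_ie_i^\top BTF_{\mathcal C}(\sigma_i)=0$ for every class. Hence (7) gives
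$$\|v^\top N\|\le\|B\|_F\cdot2R\cdot2^{2-k}R^2/\eta^2\le\delta.$$
Finally, $v-Xv=XJ(X^\top v-v)$, which has norm at most $R\delta$. $\square$

### B.4 Proof of Theorem 3.3

Let $\pi(x)=\prod_{j=-k}^k(x+2^j)^k$ and
$$\zeta(x)=\frac{x\,a(x^2)}{b(x^2)}=\frac{\pi(x)-\pi(-x)}{\pi(x)+\pi(-x)}.$$
For $x\in[2^{-k},2^k]$, every ratio $|2^j-x|/(2^j+x)$ is at most $1$, and one of them is at most $1/3$. Thus $|\pi(-x)/\pi(x)|\le3^{-k}$ and $|1-\zeta(x)|\le3^{1-k}$.

By Theorem 3.1 and Lemma A.1, $S$ has real eigenvalues $s_i$ with eigenvectors satisfying $[f_i,f_j]=J_{ij}$. We have $G^\star G=S^2$, and $b$ is positive on $[0,\infty)$. So $\mathcal P(4X_{22})$ is defined and equals $X\zeta(S)$.

Put $\gamma=\sigma_p/R$. If both $v$ and $Sv$ lie in $\mathbb R^p$, then
$$\sigma_p\|v\|\le\|Gv\|\le R\|S_{11}v\|.$$
Since $S_{11}\succeq0$, it has at most $q$ eigenvalues below $\gamma$. Suppose $j$ of the numbers $s_1,\dots,s_p$ are below $\gamma$. Their eigenvectors span a space that meets $\mathbb R^p$ in dimension at least $j-q$. Nonzero vectors in this intersection satisfy $v^\top S_{11}v<\gamma\|v\|^2$. Hence $j\le2q$.

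Let $\mathcal L$ be the span of the remaining $f_i$ with $i\le p$, and let $T=I-\zeta(S)$. For $x\in\mathcal L$ with $Tx\in\mathbb R^p$,
$$\|Tx\|^2=[Tx,Tx]\le9^{1-k}[x,x]\le9^{1-k}\|x\|^2.$$
These vectors form a subspace of dimension at least $p-3q=n-4q$. Let $\Pi$ be its orthogonal projector. Then
$$X-\mathcal P(4X_{22})=XT(I-\Pi)+XT\Pi.$$
The first term has rank at most $4q$, and the second has norm at most $3^{1-k}R$. $\square$

### B.5 Proof of Theorem 3.4

**The equivalence.** Clearly (***i***) implies (***ii***), and (***iii***) implies (***i***) by (2). Assume (***ii***). The generators of plane moves span the Lie algebra, so $S=S^\star$ as in Section B.2.

Let $\Pi$ be the J-orthogonal projector onto a nondegenerate plane, and put $\kappa=\operatorname{tr}(S\Pi)$. For the moves $V(t)$ in this plane, write $g(t)=(XV(t)-X)_{nn}$.

*Positive definite planes.* Here $V(t)=I+(\cos t-1)\Pi+(\sin t)K$ with $K^\star=-K$. Thus $g(t)=\alpha(\cos t-1)+\beta\sin t$, and (2) gives $2g(t)^2\ge(\cos t-1)\kappa$. If $\beta=0$, let $t\to0$. Otherwise, evaluate at the zero of $g$ in $(0,2\pi)$. In both cases $\kappa\ge0$.

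*Indefinite planes.* Here $g(t)=\alpha(\cosh t-1)+\beta\sinh t$, and $2g(t)^2\ge(\cosh t-1)\kappa$. Since $(XV(t))_{nn}\ge1$, the function $g$ is bounded below, so $\alpha\ge|\beta|$. If $\beta=0$, let $t\to0$. If $0<|\beta|<\alpha$, then $g$ has a nonzero root. If $0<|\beta|=\alpha$, then $g$ is bounded on a half-line. In all cases $\kappa\le0$.

By the classification of hyperbolic isometries, every nonparabolic $V\in\mathcal J_0$ is a product of rotations and at most one boost in mutually J-orthogonal planes. For such $V$,
$$\operatorname{tr}(S(V-I))=\sum_j(\cos t_j-1)\kappa_j+(\cosh t_0-1)\kappa_0\le0.$$
These elements include the semisimple ones and so are dense. This proves (***iii***).

**Duality.** Define the closed convex function $\psi(\theta)=\sup_{Y\in\mathcal J_0}(\langle A,Y\rangle-\theta Y_{nn})$. For all $Y\in\mathcal J_0$ and all $\theta$,
$$4Y_{nn}^2-2\langle A,Y\rangle\ge-\theta^2/4-2\psi(\theta).$$
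By (***iii***), equality holds at a nearest point with $\theta=4Y_{nn}$.

The hyperbolic CS decomposition writes each $Y\in\mathcal J_0$ as $Y_{nn}(u;1)(v;1)^\top$ plus a uniformly bounded matrix. All unit vectors $u,v$ and all values $Y_{nn}\ge1$ occur. Hence $\psi=+\infty$ below $\theta_0$, and the supremum is attained above $\theta_0$. Closed convexity then gives (5).

**The formula for $\psi$.** Fix $\theta>\theta_0$ and a maximizer $Y$, and now put $S=G(\theta)^\star Y$. Then $\operatorname{tr}(S(V-I))\le0$ on $\mathcal J_0$, so $S=S^\star$ and $S^2=G(\theta)^\star G(\theta)$.

For a null vector $w=(v;1)$, write $Yw=\lambda(u;1)$ with $\lambda>0$. Then
$$w^\top JSw=\lambda\big(\theta-(u;1)^\top A(-v;1)\big)>0.$$
Finsler's lemma states that a symmetric matrix which is positive on the nonzero null vectors of $J$ becomes positive definite after adding some multiple of $J$. So Lemma A.1(***a***) applies.

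Moves in the planes spanned by two eigenvectors give $s_i+s_j\ge0$ and $s_i+s_n\le0$ for distinct $i,j\le p$. After sorting,
$$-s_n\ge s_1\ge\dots\ge s_{p-1}\ge|s_p|.$$
Since $\psi(\theta)=\operatorname{tr}S$ and $\det S=\det G(\theta)$, the formula follows. $\square$

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

We show that the total error is $O(\epsilon)$. Since $R/\eta=2^{O(\ell)}$, the choice of $k$ makes the errors in Theorems 3.2 and 3.3 smaller than any prescribed power of $\epsilon/R$. The bound $R\ge10(n+\|A\|_F)$ remains valid for every modified input below.

**Step (S1).** Compute an approximate SVD and make its factors exactly orthogonal by Lemma A.2(***b***). Block diagonal orthogonal factors preserve both $\mathcal J$ and the Frobenius norm. The remaining changes move $A$ by at most $\epsilon$, which costs at most $2\epsilon$ in the objective gap.

**Step (S2).** Let $X$ be a nearest point, and let $\Pi$ be the orthogonal projector onto $\mathbb R^p\ominus\mathcal K$. The block diagonal matrix $Y=\Pi+(I-\Pi)X(I-\Pi)$ satisfies
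$$X-Y=\Pi(X-I)+(I-\Pi)(X-I)\Pi.$$
By Theorem 3.2, $\|X-Y\|_F\le2\sqrt nR\delta$. Lemma A.2(***a***) then gives an element of $\mathcal J$ of the form $I\oplus X'$ within $\epsilon$ of $X$.

On matrices of this form, the objective is $(\|X'-A'\|_F^2+c_0)^{1/2}$, where $c_0\ge0$ is constant and $A'$ is not yet rounded. This is 1-Lipschitz in $\|X'-A'\|_F$. So an $O(\epsilon)$-projection of $A'$ lifts to an $O(\epsilon)$-projection of $A$.

The core has order $n'=O(q\ell^2)$ and $O(\ell)$-bit dyadic entries. The subspace $\mathcal K$ is rational. Exact Gram–Schmidt followed by scalar square roots gives the required bases to any precision in polynomial time.

**Step (S3).** Suppose $p\ge2h$. Compression retains the $h$ largest and $h$ smallest singular values of $A_{11}$. Rounding moves them by at most $\eta/4$, so Theorem 3.3 applies to $A'$. Hence (4) is feasible for every $c\ge d(A')+\epsilon$. For $p<2h$ this is immediate. Bisection finds a feasible $c\le d(A')+2\epsilon$. The solution has norm at most $2R$, so Lemma A.2(***a***) shows that $X'$ is an $O(\epsilon)$-projection.

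It remains to bound the cost of (4). For $p<2h$, the Sampling Theorem applies directly. Otherwise, expand the squares of both norms as a bounded number of traces of words in
$$\mathcal P,\ \mathcal P^\top,\ J,\ A',\ A'^\top,\ UV^\top,\ VU^\top.$$
By cyclicity, each trace involving $U,V$ is the trace of a product of at most four matrices $Z_1^\top MZ_2$. Here $Z_1,Z_2\in\{U,V\}$, and $M$ is one of boundedly many words free of $U,V$. These matrices have order $4q$, so their entries are $O(q^2)$ quadratic forms in $(U,V)$.

Clear denominators by even powers of $\det b(G^\star G)$, and require the square of this determinant to be positive. Lemma A.3 now applies with $m=O(q^2)$, $N=8qn'$ and $D=\operatorname{poly}(q,\ell)$. Forming the system, solving it, and evaluating $Y$ to $O(\ell)$ bits take time $(q\ell)^{O(q^2)}$.

**Step (S4).** The lifted matrix lies exactly in $\mathcal J$ and can be evaluated to $O(n\ell)$ bits in time $\operatorname{poly}(L)$. Lemma A.2(***b***) returns a rational element of $\mathcal J$ within $\epsilon$ of it. $\square$

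### C.2 Proof of Theorem 4.2

We first embed a family of quadratic problems on the orthogonal group $\mathrm O(r)$ into (1).

**Lemma C.1.** Let
$$\Phi(O)=\langle A_0,O\rangle+\sum_{j=1}^N\operatorname{tr}(P_jOQ_jO^\top),\qquad O\in\mathrm O(r),$$
with $P_j,Q_j$ symmetric. Suppose all entries of the data are rational and bounded in absolute value by $\Gamma\ge2^Nr$. There is an absolute constant $c$ with the following property. For every signature with $p\ge2Nr$, $q\ge r$ and $n\ge\Gamma^c$, one can construct a rational $A$ with $\|A\|_F\le1$, in time polynomial in $n$ and the data size, such that any $(1/n)$-projection of $A$ determines $\max\Phi$ within $10^{-5}$.

*Proof.* Let $\tilde O$ hide factors $\Gamma^{O(1)}$, which do not depend on $n$.

*From $\Phi$ to a nuclear norm.* The Cauchy matrix $H=(1/(i+j))_{i,j\le N}$ is invertible, and by the Cauchy inverse formula its inverse has entries $2^{O(N)}$. Put $Q'_j=\sum_i(H^{-1})_{ji}Q_i$. The quadratic part of $\Phi$ equals
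$$\sum_{i,j}\frac{\operatorname{tr}(P_iOQ'_jO^\top)}{i+j}.$$
Adding multiples of $I$ to $P_i$ and $Q'_j$ changes this only by a known constant. So we may assume that they are all $\succeq I$.

Define $U,V\in\mathbb R^{2Nr\times r}$ as follows. The upper half of $U$ stacks the matrices $P_i^{1/2}$, and the lower half of $V$ stacks the matrices $(Q'_j)^{1/2}$. The other halves are zero. Let $\Sigma=I_2\otimes\operatorname{Diag}(1,\dots,N)\otimes I_r$.

Expanding $\|\Sigma+\tau Z\|_*=\max_{W^\top W=I}\langle W,\Sigma+\tau Z\rangle$ around its nondegenerate maximizer $W=I$ at $\tau=0$ gives, for $Z=\tilde O(1)$,
$$\|\Sigma+\tau Z\|_*=\operatorname{tr}\Sigma+\tau\operatorname{tr}Z+\frac{\tau^2}2\sum_{a<b}\frac{(Z_{ab}-Z_{ba})^2}{\Sigma_{aa}+\Sigma_{bb}}+\tilde O(\tau^3).$$
The remainder is uniform because $I\preceq\Sigma\preceq NI$. The matrix $Z=UOV^\top$ is supported in the upper right quarter. Therefore
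$$\Psi(O)\triangleq\|\Sigma+\tau UOV^\top\|_*+\tfrac{\tau^2}2\langle A_0,O\rangle=\kappa_1+\tfrac{\tau^2}2\Phi(O)+\tilde O(\tau^3) \tag{8}$$
on $\mathrm O(r)$, with $\kappa_1$ known.

*From the nuclear norm to (1).* Take
$$A_{11}=\tau^4\Sigma,\qquad A_{12}=2\tau^3U,\qquad A_{21}=2\tau^2V^\top,\qquad A_{22}=\tfrac12\tau^6A_0^\top,$$
padding each block with zeros. By the polar decomposition, the elements of $\mathcal J$ are exactly
$$X=\begin{bmatrix}(I+YY^\top)^{1/2}&Y\\Y^\top&(I+Y^\top Y)^{1/2}\end{bmatrix}\begin{bmatrix}W&0\\0&O^\top\end{bmatrix},$$
with $Y\in\mathbb R^{p\times q}$, $W\in\mathrm O(p)$ and $O\in\mathrm O(q)$. Up to an error of at most $(\|A_{11}\|+\|A_{22}\|)\|Y\|_F^2$, the quantity $\|X-A\|_F^2-n-\|A\|_F^2$ equals
$$4\|Y\|_F^2-2\langle A_{12}O+WA_{21}^\top,Y\rangle-2\langle A_{11},W\rangle-2\langle A_{22},O^\top\rangle.$$
Minimizing over $Y$ and then over $W$ gives
$$d(A)^2=\kappa_2-2\max_{O\in\mathrm O(q)}\Big\{\|A_{11}+\tfrac14A_{12}OA_{21}\|_*+\langle A_{22},O^\top\rangle\Big\}+\tilde O(\tau^8).$$

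The expression in braces is $\tau^4\Psi$, evaluated at the leading $r\times r$ corner of $O$. The function $\Psi$ is convex. These corners include $\mathrm O(r)$ and lie in its convex hull, so the maximum may be taken over $\mathrm O(r)$. By (8),
$$d(A)^2=\kappa_3-\tau^6\max\Phi+\tilde O(\tau^7),$$
with $\kappa_3$ known.

Choose $\tau=\Gamma^{-c'}$ for a large constant $c'$, and require $n\ge\tau^{-14}$. Since $d(A)=O(\sqrt n)$, rounding $A$ within $1/n$ and using a $(1/n)$-projection cause an error of $O(n^{-1/2})=O(\tau^7)$ in $d(A)^2$. $\square$

The second lemma stores $\Omega(r^2)$ Boolean variables in one orthogonal matrix of order $r$. Call an affine form *local* if it involves only one row or only one column.

**Lemma C.2.** A 3-CNF formula with $\nu$ clauses can be converted in polynomial time into a sum $\varphi$ of squares of local affine forms on $\mathrm O(r)$, with $r=O(\sqrt\nu)$ and coefficients bounded by $r^{O(r)}$. If the formula is satisfiable, then $\min\varphi\le10^{-5}$. Otherwise $\min\varphi\ge10^{-4}$.

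*Proof.* *A sparse linear system.* Give each occurrence of a variable its own copy, and chain the copies by equalities. Write each clause as $l_1+l_2+l_3=1+x'+x''$ with two new variables. This gives an integer linear system $(\mathcal S)$ in $O(\nu)$ variables that has a $0/1$ solution exactly when the formula is satisfiable. Each equation has at most five variables, with coefficients $\pm1$. Each variable occurs in at most three equations.

After adding dummy variables, index them as $x_{ij}$ with $i,j\in[K]^2$, where $K\ge2$ and $m\triangleq K^2=O(\sqrt\nu)$. Set $x_{ij}=0$ for all other $i,j\in\mathbb Z^2$.

*Squaring by one matrix product.* Let $w=1/(10^4m)$. For $g\in[2K]^2$ and $i,j\in[K]^2$, define
$$F_{gi}=w^{|g-i|^2}x_{i,g-i},\qquad H_{gj}=w^{8m-2g\cdot j}x_{g-j,j},\qquad c_{ij}=w^{8m-|j|^2-2i\cdot j}. \tag{9}$$
All exponents lie in $[0,8m]$. Completing the square gives
$$(F^\top H)_{ij}/c_{ij}=\sum_gw^{|g-i-j|^2}x_{i,g-i}\,x_{g-j,j}.$$
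The term $g=i+j$ equals $x_{ij}^2$, and $\sum_{z\in\mathbb Z^2\setminus\{0\}}w^{|z|^2}\le5w$. Hence
$$|(F^\top H)_{ij}/c_{ij}-x_{ij}^2|\le5w\|x\|_\infty^2. \tag{10}$$

*Making the equations local.* Let $T$ be a square matrix of order $s=O(m)$ whose first $2m$ columns are to have the form
$$\begin{bmatrix}F&H\\I_m&-C\\0&0\end{bmatrix},$$
with $C$ free. Regard $x_{ij}$ as the rescaled cell $H_{i+j,j}$. This block form, the relations (9) and the system $(\mathcal S)$ are linear equations in $T$. Each involves at most five cells, and each cell occurs boundedly often.

Single-cell equations are already local. Scale the others to have coefficients of modulus at most one. Each of them shares a row with $O(m)$ others. Greedy coloring therefore assigns each equation one of $O(m)$ further columns of $T$, so that equations sharing a row receive different columns. For each row that an equation touches, store that row's partial sum in the assigned column, using a row-local equation. Then impose the total by one column-local equation.

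*Enforcing the product.* Let $r=2s$, and write the first $s$ columns of $O$ as $[T/(10s);\,T']$. Add single-cell equations requiring that columns $1,\dots,m$ of $T'$ vanish below row $m$, and that columns $m+1,\dots,2m$ vanish in the first $m$ rows. Orthogonality then forces $F^\top H=C$.

Conversely, suppose that $F^\top H=C$ and that the entries of $T$ have modulus at most five. The upper triangular Cholesky factor of $I-T^\top T/(10s)^2$ has the required zeros. With this factor as $T'$, the $s$ columns are orthonormal and extend to an element of $\mathrm O(r)$.

Define
$$\varphi=\Lambda^2\sum(\text{residual of a local equation})^2+\sum_{i,j}(C_{ij}/c_{ij}-x_{ij})^2,$$
where $\Lambda=m^{c''m}$ for a large constant $c''$. The last forms are local, because $C_{ij}$ and $H_{i+j,j}$ lie in the same column.

*Correctness.* A satisfying assignment makes every residual zero. By (10), it gives $\varphi\le25w^2m^2\le10^{-5}$.

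Conversely, suppose $\varphi(O)<10^{-4}$. All residuals are below $1/\Lambda$, all entries of $T$ have modulus at most $10s$, and all rescaling factors are $m^{O(m)}$. For large $c''$, it follows that $(\mathcal S)$ holds within $0.01$, and (10) gives
$$|x_{ij}^2-x_{ij}|\le0.02+5w\|x\|_\infty^2.$$
Applied to an entry of largest modulus, this gives $\|x\|_\infty\le2$. Each $x_{ij}$ is then within $0.06$ of $0$ or $1$. After rounding, every equation of $(\mathcal S)$ has an integer residual of modulus at most $0.31$, so it holds exactly. $\square$

**Part (a).** Let $\mathsf L$ be the Laplacian of a graph on $r$ vertices and $D=\operatorname{Diag}(1,\dots,r)$. Take
$$\Phi(O)=\Lambda\operatorname{tr}(DODO^\top)+\operatorname{tr}(\mathsf LO\mathbf 1\mathbf 1^\top O^\top).$$
The first term equals $\Lambda(\operatorname{tr}D^2-\frac12\|DO-OD\|_F^2)$. A maximizer is therefore within $\operatorname{poly}(r)/\sqrt\Lambda$ of a diagonal sign matrix. For a sufficiently large $\Lambda=\operatorname{poly}(r)$, the value $\max\Phi-\Lambda\operatorname{tr}D^2$ is within $1$ of four times the maximum cut. Lemma C.1, with $N=2$ and $p=q=\operatorname{poly}(r)$, reduces Max-Cut to (1).

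**Parts (b) and (c).** A quadratic form in row $a$ of $O$ can be written as $\operatorname{tr}(e_ae_a^\top OQO^\top)$, and one in column $a$ as $\operatorname{tr}(POe_ae_a^\top O^\top)$. Thus $-\varphi$ from Lemma C.2 is, up to a constant, a function $\Phi$ with $N=2r$ and $\Gamma=r^{O(r)}$. Apply Lemma C.1 with $q=r$. The accuracy $10^{-5}$ is enough to decide satisfiability.

For (***b***), take $n=r^{O(r)}$. An algorithm with the stated running time would decide 3-SAT in time $2^{o(r^2)}=2^{o(\nu)}$.

For (***c***), fix $\delta>0$ and take $n=2^{\lceil\delta r^2\rceil}$. For large $r$ we have both $n\ge\Gamma^c$ and $r\le g(n)$. A polynomial-time algorithm would then decide 3-SAT in time $2^{O(\delta\nu)}$, with an implied constant independent of $\delta$. Taking $\delta$ small contradicts ETH. $\square$
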